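\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ceil}[1]{{\lceil #1\rceil}}
\DeclareMathOperator{\diam}{diam}

\title{Limit laws and convergence rates for minimum distance\\ threshold selection in tail analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A power law is commonly fitted above the threshold that minimizes a Kolmogorov--Smirnov distance. For iid Pareto data, Drees, Jan\ss en, Resnick and Wang (2020) approximated these distances by suprema of a Gaussian field. They deduced a limit law for the selected threshold and the Hill estimator under an unproved uniqueness assumption, and conjectured a second limit law for tails with a structural break. We improve their approximation to the optimal order, prove the uniqueness assumption, and prove the conjecture. In the Pareto case we obtain polynomial rates of convergence, in total variation for the Hill estimator. We show that the tails of its limit law decay like $\exp(-x^{2/3})$, up to constant factors in the exponent. For models with a break we find three different limit laws, with a transition at H\"older exponent $1/2$. The main tool is a bound on the probability that two distant thresholds are both nearly optimal.
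\end{abstract}

\noindent\textbf{Key words.} Power laws, threshold selection, Hill estimator, strong approximation, anti-concentration

\smallskip
\noindent\textbf{AMS subject classifications.} 62G32, 62E20, 60F15, 60G15, 60G70

\section{Introduction}

Incomes, insurance claims and degrees of nodes in networks are often described by power laws. Such a description is rarely adequate for the whole sample, so one has to decide where the tail begins before its index can be estimated. The rule of Clauset, Shalizi and Newman \cite{CSN09} makes this decision automatically, and it has become a standard tool. Because the same observations determine both the threshold and the estimate, the classical normal approximation for the estimation error does not apply. This paper establishes what replaces it for iid data with a Pareto tail.

\subsection{The minimum distance selection procedure (MDSP)}

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of a positive sample. For $2\le k\le n$, the Hill estimator \cite{Hill75} with threshold $X_{n-k+1:n}$ and the distance of the fitted tail from the empirical one are
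\[
\hat\alpha_{n,k}=\Big(\frac1{k-1}\sum_{j=1}^{k-1}\log\frac{X_{n-j+1:n}}{X_{n-k+1:n}}\Big)^{-1},\qquad
D_k=\sup_{y\ge1}\Big|\frac1{k-1}\sum_{j=1}^{k-1}1\Big\{\frac{X_{n-j+1:n}}{X_{n-k+1:n}}>y\Big\}-y^{-\hat\alpha_{n,k}}\Big|.
\]
The MDSP takes the smallest minimizer $k_n^*$ of $D_k$ and reports $\hat\alpha_{n,k_n^*}$. If $\alpha$ is the true tail index, we write
\[
L_n=n^{1/2}\big(\hat\alpha_{n,k_n^*}/\alpha-1\big).
\]

The work closest to ours is that of Drees, Jan\ss en, Resnick and Wang \cite{DJRW}. For Pareto samples, their Theorem 2.1 approximates $n^{1/2}D_\ceil{nt}$ by the supremum $M_n(t)$ of a Gaussian process. Their Corollary 2.2 gives the limit of $(k_n^*/n,L_n)$, \emph{provided} that this supremum has a unique point of minimum in $t$. They support that assumption by simulation. For a quantile function with a kink at the threshold they also approximate $D_k$, and they state the limit law as a conjecture.

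Bhattacharya, Chen, van der Hofstad and Zwart \cite{BCHZ} later proved consistency of the MDSP for regularly varying tails under continuity assumptions, by a method that avoids the uniqueness question. Recently Wang \cite{Wang26} obtained limit laws for degrees in preferential attachment and Norros--Reittu graphs, including uniqueness of the minimizer of the limit criterion. That criterion contains a drift caused by the integer degrees and describes ranks of order $n^{2/(\alpha+2)}$. The iid Pareto limit is still quoted in \cite{Wang26} as conditional. We know of no earlier result on the rate of convergence to the limit law or on the decay of its tails.

\subsection{Summary}

For iid observations we prove the following.
\begin{itemize}
\item The approximation of \cite{DJRW} holds almost surely with one logarithmic factor instead of two. No coupling can remove the remaining factor (Theorem \ref{th:approx}).
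\item The limit criterion has a unique minimizer, and its near-minimizers are close to each other with high probability (Theorem \ref{th:stable}). The limit law therefore holds unconditionally. Up to logarithmic factors, $k_n^*/n$ is within $n^{-1/4}$ of its limit in $L^2$, and the law of $L_n$ is within $n^{-1/8}$ of its limit in total variation (Theorem \ref{th:rate}).
\item The limit of $L_n$ has stretched exponential tails with exponent $2/3$ (Theorem \ref{th:tails}).
\item The conjecture of \cite{DJRW} is true, and the conjectured law also governs arbitrarily smooth breaks. Breaks of square root type lead to a different law, which involves a Poisson process, and sharper breaks lead to a third (Theorem \ref{th:break}).
\end{itemize}
Section \ref{sec:Par} treats exact Pareto samples and Section \ref{sec:break} treats models with a break. The appendix contains the proofs.

\section{The Pareto case}\label{sec:Par}

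In this section the observations are iid with
\begin{equation}\label{eq:Par}
1-F(x)=c_0x^{-\alpha},\qquad x\ge c_0^{1/\alpha},
\end{equation}
where $\alpha,c_0>0$. For a standard Brownian motion $W$, $t>0$ and $0\le s\le1$, put
\begin{gather*}
Y(t)=\int_0^1\frac{W(tx)}{tx}\,dx-\frac{W(t)}t,\qquad
Z(s,t)=\frac{W(st)-sW(t)}t+Y(t)\,s\log s,\\
M(t)=\sup_{0\le s\le1}|Z(s,t)|,
\end{gather*}
with $0\log0=0$. A subscript $n$ on these processes means that $W$ is replaced by a Brownian motion $W_n$. The letters $c,C$ denote positive constants that may change from line to line.

According to \cite[Theorem 2.1]{DJRW}, suitable versions satisfy
\[
n^{1/2}D_\ceil{nt}=M_n(t)+O_P\Big(\frac{\log(nt)\,(\log(nt)+(\log n)^{1/2})}{n^{1/2}t}\Big)
\]
uniformly for $t\in[2/n,1]$. Our first result removes the second factor of the numerator and shows that the resulting order is the right one.

\begin{theorem}\label{th:approx}
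Assume \eqref{eq:Par}.
\begin{enumerate}
\item[(i)] There are versions of the samples, a Brownian motion $W$ and a finite random variable $\Xi$ such that, with $W_n(t)=n^{-1/2}W(nt)$, almost surely
\[
\big|n^{1/2}D_\ceil{nt}-M_n(t)\big|\le\Xi\,\frac{\log(nt)}{n^{1/2}t}\qquad\text{for all }n\ge2,\ t\in[2/n,1].
\]
\item[(ii)] For every joint construction of the samples and of Brownian motions $W_n$,
\[
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\PP\Big\{\sup_{1/2\le t\le1}\big|n^{1/2}D_\ceil{nt}-M_n(t)\big|\le\eps\,\frac{\log n}{n^{1/2}}\Big\}=0.
\]
\end{enumerate}
\end{theorem}

To pass from the distances to their minimizer, we have to control the set
\[
\mathcal N_\eta=\Big\{t\in(0,1]:M(t)\le\inf_{(0,1]}M+\eta\Big\}.
\]

\begin{theorem}\label{th:stable}
There are constants $C,q$ such that
\begin{equation}\label{eq:stable}
\PP\{\diam\mathcal N_\eta>\rho\}\le C\,\eta\,|\log\eta|^q\rho^{-2}\qquad\text{for all }0<\eta\le1/2,\ \rho>0.
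\end{equation}
Almost surely, $M$ has exactly one point of minimum $T$ in $(0,1]$.
\end{theorem}

\begin{remark}
The uniqueness lemma of Kim and Pollard \cite{KP90} does not apply, since $M$ is not Gaussian. Cox \cite{Cox20} separates two competing minima by showing that they move at different speeds when the noise is perturbed. He assumes differentiability in the noise, which a supremum norm lacks, but we follow the same principle. We construct a perturbation of $W$ that raises $M(t)$ at speed exactly $1/t$ near one candidate, and raises $M(t')$ at speed at most $1/t'$ for all later $t'$. The perturbation depends on a sign pattern of the path, and it preserves that pattern. This lets us sum over the patterns without paying for their number. The last step adapts the Mills ratio argument used for Gaussian maxima by Chernozhukov, Chetverikov and Kato \cite{CCK15}. For related finite-dimensional bounds on min-max statistics and differences of maxima, see \cite{PT21,BFS24}.
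\end{remark}

Let $L=Y(T)$, and let $T_n$ be the minimizer of $M_n$ on $(0,1]$. We write $d_{TV}$ for the total variation distance between laws.

\begin{theorem}\label{th:rate}
Under \eqref{eq:Par}, $(k_n^*/n,L_n)\to(T,L)$ weakly. There are constants $C,q$ such that, for the versions in Theorem \ref{th:approx}(i) and all $n\ge2$,
\begin{align}
\big(\EE|k_n^*/n-T_n|^2\big)^{1/2}&\le Cn^{-1/4}(\log n)^q,\label{eq:rateT}\\
d_{TV}(L_n,L)&\le Cn^{-1/8}(\log n)^q.\label{eq:rateL}
\end{align}
Moreover, $L$ is the sum of the standard normal variable $Y(1)$ and the independent symmetric variable $Y(T)-Y(1)$.
\end{theorem}

In particular, $L$ has a bounded, positive, symmetric density. Let $z_\beta$ be its $(1-\beta/2)$-quantile. For $n>z_\beta^2$, the interval with endpoints $\hat\alpha_{n,k_n^*}(1\pm n^{-1/2}z_\beta)$ proposed in \cite{DJRW} covers $\alpha$ exactly when
\[
-z_\beta/(1+n^{-1/2}z_\beta)\le L_n\le z_\beta/(1-n^{-1/2}z_\beta).
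\]
Its coverage probability is therefore $1-\beta+O(n^{-1/8}(\log n)^q)$.

The simulations in \cite{DJRW} indicate that $L$ has heavier tails than a normal variable. The next theorem determines their order.

\begin{theorem}\label{th:tails}
There are constants $c,C>0$ such that, for $0<\eps\le1/2$ and $x\ge1$,
\[
c\,\e^{-C\eps^{-1/2}}\le\PP\{T\le\eps\}\le C\e^{-c\eps^{-1/2}},\qquad
c\,\e^{-Cx^{2/3}}\le\PP\{\pm L>x\}\le C\e^{-cx^{2/3}}.
\]
\end{theorem}

Thus $L$ has moments of all orders but no exponential moment. As $\beta\downarrow0$, the quantile $z_\beta$ is of order $|\log\beta|^{3/2}$, whereas the normal quantile is of order $|\log\beta|^{1/2}$.

\section{Deviations from the Pareto model}\label{sec:break}

As in \cite{DJRW}, let the observations now be positive and iid with
\begin{equation}\label{eq:break}
F^\leftarrow(1-t)=(t/c_0)^{-1/\alpha}(1+H(t)),\qquad H=0\text{ on }(0,t_0),
\end{equation}
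for some $t_0\in(0,1)$. With probability tending to one all Hill estimators are finite; otherwise the procedure may be defined arbitrarily.

Moving the threshold just past the break shifts almost all log-excesses by the same amount. In the limit this adds a multiple of
\[
g(s)=s(1+\log s)
\]
to $Z(\cdot,t_0)$. Accordingly, we put
\[
\Psi(t,v)=\sup_{0\le s\le1}|Z(s,t)+vg(s)|.
\]
The limit law depends on $H$ only through the set $\V$ of shifts $v$ that the sample makes available. We distinguish three cases.
\begin{description}
\item[(G) Gradual break.] We have $H(t_0)=0$. On some interval $[t_0,t_0+\delta]$, $H$ is H\"older continuous of an order greater than $1/2$ and does not change sign. It does not vanish identically on any right neighborhood of $t_0$. Let $\V=[0,\infty)$ or $\V=(-\infty,0]$ according to the sign of $H$.
\item[(C) Critical break.] As $x\downarrow0$, $x^{-1/2}H(t_0+x)\to-\theta$ with $0<\theta<\infty$. Let
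$\V=\{0\}\cup\{-\alpha\theta\Gamma_i^{1/2}:i\ge1\}$,
where the $\Gamma_i$ are the arrival times of a unit rate Poisson process independent of $W$.
\item[(A) Abrupt break.] As $x\downarrow0$, $x^{-1/2}H(t_0+x)\to-\infty$. Let $\V=\{0\}$.
\end{description}
A positive limit of $x^{-1/2}H(t_0+x)$ is impossible, because $F^\leftarrow$ is monotone. If $H(t_0+x)=-\theta x^p$ for small $x>0$, the three cases are $p>1/2$, $p=1/2$ and $p<1/2$. Jumps belong to (A). Nothing is assumed about $H$ away from $t_0$.

\begin{theorem}\label{th:break}
Assume \eqref{eq:break} and one of {\rm(G)}, {\rm(C)}, {\rm(A)}.
\begin{enumerate}
\item[(i)] Almost surely, $\Psi$ has a unique minimizer $(T^*,V^*)$ on
$\mathcal K=\big((0,t_0)\times\{0\}\big)\cup\big(\{t_0\}\times\V\big)$.
With $L^*=Y(T^*)+V^*$,
\[
(k_n^*/n,L_n)\to(T^*,L^*)\quad\text{weakly}.
\]
\item[(ii)] The bounds of Theorem \ref{th:tails} hold with $T^*/t_0$ and $t_0^{1/2}L^*$ in place of $T$ and $L$.
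\item[(iii)] There is a universal constant $\pi_*\in(0,1)$ such that $\PP\{T^*=t_0\}$ equals $\pi_*$ under {\rm(G)}, lies in $(0,\pi_*)$ under {\rm(C)}, and equals $0$ under {\rm(A)}.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite[Theorem 3.1]{DJRW}, $H$ is continuous, and it is continuously differentiable to the right of $t_0$ with $H'(t_0+)=h_0\ne0$. This is a special case of (G). The shift appearing there is $\alpha h_0(u+W(t_0)-t_0W(1))^+$, which runs through $\V$ as $u$ runs through $\R$. Hence (i) proves the conjecture stated after that theorem, including the uniqueness of $V^*$.

It also shows that the kink plays no role in the limit. The kinked model $H_c$ and the differentiable model $H_d$ simulated in \cite{DJRW} have the same limit law, although they behave differently at the sample size used there. By Brownian scaling and symmetry, the limit law of $(k_n^*)^{1/2}|\hat\alpha_{n,k_n^*}/\alpha-1|$ under (G) does not depend on $\alpha$, $t_0$ or $H$.
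\end{remark}

\section{Conclusions}

The two limit laws proposed in \cite{DJRW} hold without further assumptions. In the Pareto case, selecting the threshold adds an independent error to the efficient estimator in the limit, and this error is heavy enough to destroy all exponential moments. In the three break models, the selected fraction has an atom at the break point in the limit unless the break is abrupt.

The order of approximation in Theorem \ref{th:approx} and the exponents $1/2$ and $2/3$ in Theorem \ref{th:tails} are sharp. We do not claim that the rates \eqref{eq:rateT} and \eqref{eq:rateL} are optimal, and we have not tried to make the logarithmic powers small.

\appendix
\section{Proofs}

Write $\|f\|_{[0,t]}=\sup_{0\le u\le t}|f(u)|$. The process
\[
B(t)=tY(t)=\int_0^t\frac{W(v)}v\,dv-W(t)=\int_0^t\big(\log(t/v)-1\big)\,dW(v)
\]
has covariance $t\wedge t'$, so it is a standard Brownian motion. For $0<u\le t$ put
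\[
R_t(u)=tZ(u/t,t),\qquad J(u,t;f)=\frac{f(t)}t-\frac{f(u)}u+\int_u^t\frac{f(v)}{v^2}\,dv,
\]
and let $R_t(0)=0$. For absolutely continuous $f$ we have $J(u,t;f)=\int_u^tf'(v)\,dv/v$. Applying this to $B+W$ gives $J(u,t;B)=W(u)/u-W(t)/t$. Hence
\begin{align}
R_t(u)&=uJ(u,t;B)+Y(t)\,u\log(u/t),\label{eq:RJ}\\
tZ(s,t)&=sB(t)-B(st)+s\int_s^1B(ty)y^{-2}\,dy+B(t)\,s\log s.\label{eq:ZB}
\end{align}
We use \eqref{eq:ZB} to define $Z(s,t;f)$, $M(t;f)$ and $\Psi(t,v;f)$ for any continuous path $f$ in place of $B$. The map $f\mapsto Z(\cdot,t;f)$ is linear, vanishes if $f$ is linear on $[0,t]$, and satisfies
\begin{equation}\label{eq:Lip}
tM(t;f)\le3\|f\|_{[0,t]}.
\end{equation}
Taking $s=1$ in the definition of $\Psi$ shows that $\Psi(t,v)\ge|v|$. Finally, let
\[
d(t)=\inf_{a,b\in\R}\ \sup_{0\le u\le t}|W(u)-au-bu\log u|.
\]
This function is nondecreasing, and $tM(t)\ge d(t)$.

\begin{lemma}\label{lem:basic}
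{\rm(i)} For all $t,x,y,\eps>0$,
\[
\PP\{M(1)>y\}\le C\e^{-cy^2},\quad
\PP\{d(t)\le xt^{1/2}\}\le C\e^{-c/x^2},\quad
\PP\Big\{\inf_{(0,\eps]}M\le y\Big\}\le C\e^{-c/(\eps y^2)}.
\]
In particular, almost surely $M$ is positive and $M(t)\to\infty$ as $t\downarrow0$.

{\rm(ii)} Fix $t>0$. Almost surely $|Z(\cdot,t)|$ has a unique maximizer, and for every $v\in\R$, every maximizer $s$ of $|Z(\cdot,t)+vg|$ satisfies $g(s)\ne0$.
\end{lemma}

\begin{proof}
(i) The first bound follows from \eqref{eq:Lip}. For the second we may take $t=1$ by scaling, and assume that $x$ is small. Let $m=\lfloor1/(16x^2)\rfloor$. If $d(1)\le x$, the standard normal vector $m^{1/2}(W(i/m)-W((i-1)/m))_{i\le m}$ lies within Euclidean distance $2xm$ of a fixed two-dimensional subspace. The probability of this is at most $\PP\{\chi^2_{m-2}\le m/4\}\le C\e^{-cm}$.

If $\inf_{(0,\eps]}M\le y$, then $d(2^{-j-1}\eps)\le2^{1-j}\eps y$ for some $j\ge0$. The probability of this is at most $C\sum_j\exp(-c2^j/(\eps y^2))$. This gives the third bound if $\eps y^2\le1$, and otherwise that bound is trivial.

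(ii) Take $t=1$. By \cite[Lemma 2.6]{KP90}, a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer. This applies to $\sigma Z(s,1)$ with $(\sigma,s)\in\{-1,1\}\times(0,1)$, because $Z(s,1)$ is a Wiener integral whose kernel has its only discontinuity in $(0,1)$ at $s$.

The zeros of $g$ are $0$ and $1/\e$. Near $1/\e$, the function $Z(\cdot,1)+vg$ differs from $W$ by a smooth function. By the law of the iterated logarithm, almost surely there is no $v$ for which it has a local extremum at $1/\e$. In particular it is not identically zero. Since it vanishes at $0$, that point is not a maximizer either.
\end{proof}

We next construct the coupling. Let $p_{j,k}=(X_{n-j+1:n}/X_{n-k+1:n})^{-\hat\alpha_{n,k}}$ for $1\le j\le k$. These numbers are nondecreasing in $j$. The usual formula
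\[
D_k=\frac1{2(k-1)}+\max_{j<k}\Big|p_{j,k}-\frac{j-1/2}{k-1}\Big|,
\]
which is also valid with ties, gives
\begin{equation}\label{eq:KS}
kD_k\ge\tfrac12,\qquad\Big|kD_k-\max_{j\le k}|kp_{j,k}-j|\Big|\le2.
\end{equation}
Under \eqref{eq:Par}, R\'enyi's representation shows that the variables $E_i=\alpha i\log(X_{n-i+1:n}/X_{n-i:n})$, $i<n$, are iid standard exponential. We choose versions of the samples that all use the same infinite sequence $(E_i)$. With $S(u)=\sum_{1\le i<u}(1-E_i)$,
\begin{equation}\label{eq:Renyi}
\frac\alpha{\hat\alpha_{n,k}}=1-\frac{S(k)}{k-1},\qquad
-\log p_{j,k}=\frac{\hat\alpha_{n,k}}\alpha\sum_{i=j}^{k-1}\frac{E_i}i
=\frac{\hat\alpha_{n,k}}\alpha\Big(\sum_{i=j}^{k-1}\frac1i-J(j,k;S)\Big).
\end{equation}
By the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT76}, we can construct $(E_i)$ together with $B$ so that
\[
\PP\Big\{\max_{m\le k}\Big|\sum_{i\le m}(1-E_i)-B(m)\Big|>C\log k+x\Big\}\le C\e^{-cx}\qquad(k\ge1,\ x>0).
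\]
After enlarging the probability space, we may assume that $B$ is derived from a Brownian motion $W$ as above. Let $\Omega(k,\ell)$ be the event that
\[
|S(u)-B(u)|\le\ell,\qquad|B(u)-B(u')|\le\big(\ell(1+|u-u'|)\big)^{1/2}\qquad\text{for all }u,u'\in[0,k].
\]
The preceding inequality, the reflection principle and a union bound over intervals with integer endpoints yield a constant $C_1$ with
\begin{equation}\label{eq:Omega}
\PP\big(\Omega(k,C_1\log k)^c\big)\le Ck^{-2}.
\end{equation}

\begin{lemma}\label{lem:approx}
Let $k\ge2$, $\ell\ge1$ and $x\in[k-1,k]$. On $\Omega(k,\ell)$,
\[
\max_{j\le k}|kp_{j,k}-j-R_k(j)|\le C\ell,\qquad|xM(x)-kM(k)|\le C\ell^{1/2},\qquad|D_k-M(x)|\le C\ell/k.
\]
There is a constant $C_2$ such that, if $k\ge C_2\ell$, also $|\hat\alpha_{n,k}/\alpha-1-Y(k)|\le C\ell/k$.
\end{lemma}

\begin{proof}
All $O$-terms in this proof have absolute constants. For $1\le u\le k$ we have $|B(u)|\le(2\ell u)^{1/2}$, so that
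\begin{equation}\label{eq:size}
|J(u,k;B)|+|Y(k)|\big(1+\log(k/u)\big)=O\big((\ell/u)^{1/2}\big),\qquad R_k(u)=O\big((\ell u)^{1/2}\big).
\end{equation}
Choose $C_2\ge1$ so large that $k\ge C_2\ell$ implies $|S(k)|\le(k-1)/2$. The last assertion then follows from \eqref{eq:Renyi} and $Y(k)^2\le2\ell/k$.

If $k<C_2\ell$, the first assertion is immediate from \eqref{eq:size}. Otherwise, we use $|J(j,k;S-B)|\le2\ell/j$ and \eqref{eq:RJ} to obtain, for $\ell\le j\le k$,
\begin{align*}
-\log p_{j,k}&=\big(1+Y(k)+O(\ell/k)\big)\big(\log(k/j)-J(j,k;B)+O(\ell/j)\big)\\
&=\log(k/j)-R_k(j)/j+O(\ell/j).
\end{align*}
Since $(R_k(j)/j)^2=O(\ell/j)=O(1)$, exponentiation gives $kp_{j,k}=j+R_k(j)+O(\ell)$. For $j<\ell$, each of $j$, $R_k(j)$ and $kp_{j,k}\le kp_{\ceil\ell,k}$ is $O(\ell)$. This proves the first assertion.

The second follows from \eqref{eq:ZB} and \eqref{eq:Lip}, applied to $y\mapsto B(xy)-B(ky)$ on $[0,1]$. For the third, note that
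\[
R_k(u)+B(u)=u\Big(Y(k)\big(1+\log(u/k)\big)+\int_u^kB(v)v^{-2}\,dv\Big).
\]
This function is $O(\ell^{1/2})$ on $[0,1]$, and its derivative is $O(\ell^{1/2})$ on $[1,k]$. Hence $kM(k)=\max_{j\le k}|R_k(j)|+O(\ell^{1/2})$. With \eqref{eq:KS}, $D_k\le1$ and the first two assertions, we get $xD_k=xM(x)+O(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:approx}]
(i) By \eqref{eq:Omega} and the Borel--Cantelli lemma, there is a finite random $\Xi'\ge2$ such that $\Omega(k,\Xi'\log k)$ holds for all $k\ge2$. Apply Lemma \ref{lem:approx} with $x=nt$, and use $M_n(t)=n^{1/2}M(nt)$.

(ii) By \eqref{eq:Omega}, \eqref{eq:Lip} and the second bound in Lemma \ref{lem:approx},
\[
\max_{n/2\le k<n}|M_n((k+1)/n)-M_n(k/n)|=O_P\big((\log n/n)^{1/2}\big).
\]
This statement concerns only the law of $W_n$, so it holds in every construction. By the triangle inequality, it suffices to show that $(n/\log n)\max_{n/2\le k<n}|D_{k+1}-D_k|$ is bounded away from zero in probability. That statement concerns only the law of the sample, so we may use our coupling.

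Let $\kappa$ be the first $k\ge n/2$ with $E_k>\frac12\log n$. Then $\kappa=n/2+O_P(n^{1/2})$, and
\[
a:=E_\kappa\hat\alpha_{n,\kappa}/\alpha=(\tfrac12+o_P(1))\log n.
\]
For $j\le\kappa$ put $x_j=-\log p_{j,\kappa}$. On the event $1\le a\le\kappa^{1/2}$, \eqref{eq:Renyi} gives
\[
-\log p_{j,\kappa+1}=\frac{\kappa x_j+a}{\kappa-1+a}=x_j+\frac{a(1-x_j)}\kappa+O\Big(\frac{1+x_j}\kappa\Big).
\]
Since $(1+x)^2\e^{-x/2}$ is bounded for $x\ge0$, it follows that $\kappa p_{j,\kappa+1}=\kappa p_{j,\kappa}-ag(p_{j,\kappa})+O(1)$ uniformly in $j$. With $r_j=\kappa p_{j,\kappa}-j$, \eqref{eq:KS} now yields
\[
\kappa D_\kappa=\max_{j\le\kappa}|r_j|+O(1),\qquad\kappa D_{\kappa+1}=\max_{j\le\kappa}|r_j-ag(p_{j,\kappa})|+O(1).
\]
By Lemma \ref{lem:approx}, $n^{-1/2}r_j=\frac12Z_n(j/\kappa,\frac12)+o_P(1)$ uniformly in $j$. Let $s_n$ be the unique maximizer of $|Z_n(\cdot,\frac12)|$, and let $\sigma_n$ be the sign of $Z_n(s_n,\frac12)$. As $a=o_P(n^{1/2})$, both maxima are attained at indices $j$ with $p_{j,\kappa}=s_n+o_P(1)$. At these indices, with probability tending to one, $r_j$ and $r_j-ag(p_{j,\kappa})$ both have sign $\sigma_n$. Inserting each maximizing index into the other maximum gives
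\[
\kappa(D_{\kappa+1}-D_\kappa)=-a\big(\sigma_ng(s_n)+o_P(1)\big).
\]
The law of $g(s_n)$ does not depend on $n$, and it has no atom at $0$ by Lemma \ref{lem:basic}(ii). This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stable}]
We prove a more general statement, which is needed for Theorem \ref{th:break}. Fix a closed set $\V\subset\R$ containing $0$. Put $M^\V(t)=M(t)$ for $t<1$ and $M^\V(1)=\min_{v\in\V}\Psi(1,v)$, and define $\mathcal N_\eta$ with $M^\V$ in place of $M$. The function $M^\V$ is lower semicontinuous and tends to infinity at $0$, so it attains its minimum. Uniqueness of the minimizer follows from \eqref{eq:stable} by letting $\eta\downarrow0$. To prove \eqref{eq:stable}, we may assume that $\rho<1$ and that $\eta$ is small.

\emph{Step 1: a regularity event.}
Let $\ell=|\log\eta|$, $\tau=\ell^{-4}$, $N=\ceil{\ell^{17}}$ and $u_j=j/N^2$. Let $G$ be the event that
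\[
M(1)\le\ell,\quad\inf_{(0,\tau]}M>2\ell,\quad d(\tau)\ge\ell^{-3},\quad|W(u)-W(u')|\le\ell|u-u'|^{1/3}\ \text{ on }[0,1].
\]
The $1/3$-H\"older norm of $W$ has Gaussian tails by Fernique's theorem. Together with Lemma \ref{lem:basic}, this gives $\PP(G^c)\le C\e^{-c\ell^2}\le C\eta$. On $G$ we have $\mathcal N_\eta\subset[\tau,1]$.

Extend $R_t$ by zero to $u>t$. Then
\begin{equation}\label{eq:RW}
R_t(u)=W(u\wedge t)-sW(t)+B(t)\,s\log s,\qquad s=(u/t)\wedge1.
\end{equation}
On $G$, the path $B$ is $1/3$-H\"older with constant $4\ell$. The function $s\log s$ is also $1/3$-H\"older. So on $G$, for $t,t'\in[\tau/2,1]$ and $u,u'\in[0,1]$ with $|t-t'|,|u-u'|\le2/N$,
\begin{equation}\label{eq:modulus}
|R_t(u)-R_{t'}(u')|\le C\ell(N\tau)^{-1/3}<\ell^{-3}.
\end{equation}

\emph{Step 2: the perturbation.}
Fix $i$ such that $I_i=[u_i,u_{i+1})\cap[\tau,1)$ is nonempty. Then $u_i\ge\tau/2$ and $i>N+1$. For a vector of signs $\sigma=(\sigma_j)_{N<j<i}$, let
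\[
\mathcal C_{i,\sigma}=\{\sigma_jR_{u_i}(u_j)>0\text{ for all }N<j<i\}.
\]
As $\sigma$ varies, these events partition the probability space up to a null set. Let $h$ interpolate linearly between the values
\[
h(0)=0,\qquad h(u_j)=\vartheta\ \ (1\le j\le N),\qquad h(u_j)=\sigma_j\ \ (N<j<i),\qquad h(u_j)=0\ \ (j\ge i),
\]
where $\vartheta$ is chosen so that $\int_0^1h(v)\,dv/v=0$. We can write $h=\vartheta h_1+h_2$ with $h_1\ge1_{[N^{-2},N^{-1}]}$ and $|h_2|\le1_{[N^{-1},1]}$. Both indicators have integral $\log N$ with respect to $dv/v$. Thus $|\vartheta|\le1$, and so $|h|\le1$.

Replace $W$ by $W+\lambda h$ with $\lambda\ge0$. For $t\ge u_i$ this changes neither $W(t)$ nor $B(t)$. By \eqref{eq:RW}, it turns $R_t$ into $R_t+\lambda h$. We claim that
\begin{itemize}
\item[(a)] a path in $\mathcal C_{i,\sigma}$ stays in $\mathcal C_{i,\sigma}$;
\item[(b)] for $t\ge u_i$, $M^\V(t)$ increases by at most $\lambda/t$;
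\item[(c)] if the original path is in $G\cap\mathcal C_{i,\sigma}$ and $t\in I_i$, then $M(t)$ increases by exactly $\lambda/t$.
\end{itemize}
Claims (a) and (b) are immediate. For (c), let $u^*$ maximize $|R_t|$ for the original path, and let $u_j\le u^*<u_{j+1}$. Then $|R_t(u^*)|\ge d(\tau)\ge\ell^{-3}$. Since $R_t(0)=0$, \eqref{eq:modulus} forces $u^*>2/N$, so $j>N$. Again by \eqref{eq:modulus}, $R_{u_i}(u_j)$ and $R_{u_i}(u_{j+1})$ are nonzero and have the sign of $R_t(u^*)$. Hence $j+1<i$, and $h(u^*)=\sigma_j=\sigma_{j+1}$ is that sign. So $|R_t(u^*)+\lambda h(u^*)|=tM(t)+\lambda$, which together with (b) proves (c).

\emph{Step 3: near ties.}
Let $b$ be a multiple of $\rho/2$ such that $b'=b+\rho/2\le1$ and $I_i\cap(0,b]\ne\emptyset$. Define
\[
\Delta=\inf_{I_i\cap(0,b]}M-\inf_{[b',1]}M^\V,\qquad\mathcal B_{i,\sigma,b}=G\cap\mathcal C_{i,\sigma}\cap\{|\Delta|\le\eta\}.
\]
Up to a null set, these events cover $G\cap\{\diam\mathcal N_\eta>\rho\}$. Indeed, given $t,t'\in\mathcal N_\eta$ with $t'>t+\rho$, choose $i$ with $t\in I_i$, and let $b$ be the least multiple of $\rho/2$ with $b\ge t$.

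Put $\nu=(\int_0^1h'(v)^2dv)^{1/2}\in(0,2N^2]$ and $\xi=\nu^{-1}\int_0^1h'\,dW$. Then $\xi$ is standard normal and independent of $W^\perp=W-\xi h/\nu$. On $G$ every increment $W(u_{j+1})-W(u_j)$ has modulus at most $1$, so $\nu|\xi|\le2N^4$.

Fix $W^\perp$, and let $\Lambda$ be the set of values of $\xi$ for which $\mathcal B_{i,\sigma,b}$ occurs. Suppose that $x<x'$ both lie in $\Lambda$. By (b) and (c), passing from $x$ to $x'$ increases $\Delta$ by at least
\[
\frac{x'-x}\nu\Big(\frac1b-\frac1{b'}\Big)\ge\frac{(x'-x)\rho}{2\nu}.
\]
Therefore $\diam\Lambda\le4\eta\nu/\rho$. The standard normal density $\varphi$ satisfies $\varphi(x)\le(1+|x|)\PP\{\xi\ge x\}$ for all real $x$. For $x\in\Lambda$, claim (a) gives $\PP\{\xi\ge x\}\le\PP(\mathcal C_{i,\sigma}\mid W^\perp)$, and we have $\nu(1+|x|)\le4N^4$. Integrating over $\Lambda$ and then over $W^\perp$, we obtain
\[
\PP(\mathcal B_{i,\sigma,b})\le16N^4\eta\rho^{-1}\,\PP(\mathcal C_{i,\sigma}).
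\]
Now sum over $\sigma$, over at most $N^2$ values of $i$, and over at most $2/\rho$ values of $b$. This gives
\[
\PP\{\diam\mathcal N_\eta>\rho\}\le C\eta+32N^6\eta\rho^{-2},
\]
which is \eqref{eq:stable} with $q=102$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
By \eqref{eq:ZB}, the processes $Z(\cdot,t)$ and $Y(t)-Y(1)$, $t\le1$, are functions of the bridge $B(t)-tB(1)$. Hence $Y(T)-Y(1)$ is independent of $Y(1)=B(1)$. It is symmetric because $T$ is unchanged when $W$ is replaced by $-W$.

Let $n$ be large, $\ell=\log n$ and $\tau_n=\ell^{-6}$. The exponent $q$ may increase from line to line. On $\Omega(n,C_1\ell)$, Lemma \ref{lem:approx} and $kD_k\ge1/2$ give $M(k)\le C_3\ell D_k$ for all $2\le k\le n$, with a constant $C_3$. Define
\[
G_n=\Omega(n,C_1\ell)\cap\{M_n(1)\le\ell\}\cap\Big\{\inf_{(0,\tau_n]}M_n>2C_3\ell^2\Big\}.
\]
By \eqref{eq:Omega} and Lemma \ref{lem:basic}, $\PP(G_n^c)\le Cn^{-2}$. On $G_n$,
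\begin{equation}\label{eq:smallk}
\min_{2\le k\le n\tau_n}n^{1/2}D_k>2\ell,\qquad\sup_{\tau_n\le t\le1}\big|n^{1/2}D_\ceil{nt}-M_n(t)\big|\le C\ell^7n^{-1/2}=:\eta_n.
\end{equation}
So on $G_n$ both $k_n^*/n$ and $T_n$ exceed $\tau_n$, and $M_n(k_n^*/n)\le M_n(T_n)+2\eta_n$. Theorem \ref{th:stable} yields
\[
\PP\{|k_n^*/n-T_n|>\rho\}\le C\ell^qn^{-1/2}\rho^{-2},\qquad0<\rho\le1.
\]
Multiply by $2\rho$ and integrate, using the trivial bound for $\rho\le n^{-1/2}$. This proves \eqref{eq:rateT}.

On $G_n$, for $t,t'\in[\tau_n,1]$, we have $|Y_n(t)|\le\ell^q$ and $|Y_n(t)-Y_n(t')|\le\ell^q(n^{-1}+|t-t'|)^{1/2}$. By Lemma \ref{lem:approx}, also $|L_n-Y_n(k_n^*/n)|\le\ell^qn^{-1/2}$ there. Jensen's inequality and \eqref{eq:rateT} give
\begin{equation}\label{eq:L1}
\EE\big[|L_n-Y_n(T_n)|\,1_{G_n}\big]\le C\ell^qn^{-1/8}.
\end{equation}
The joint weak convergence follows.

For \eqref{eq:rateL}, put $Q_n=\hat\alpha_{n,k_n^*}/\hat\alpha_{n,n}$, $\mu_n=n^{1/2}(Q_n-1)$ and $\zeta_n=n^{1/2}(\hat\alpha_{n,n}/\alpha-1)$. Then
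\[
L_n=\mu_n+Q_n\zeta_n.
\]
By \eqref{eq:Renyi}, multiplying $E_1,\dots,E_{n-1}$ by a common factor changes neither $k_n^*$ nor $Q_n$. The sum of iid exponential variables is independent of their proportions, so $Q_n$ is independent of $\zeta_n$. With $m=n-1$ and $y=1+n^{-1/2}x$, the density of $\zeta_n$ at $x$ is
\[
\frac{m^m\,y^{-m-1}\e^{-m/y}}{n^{1/2}(m-1)!}=\varphi(x)\big(1+O(\ell^3n^{-1/2})\big),\qquad|x|\le\ell,
\]
by Stirling's formula. Hence the law of $L_n$ is within $C\ell^3n^{-1/2}$, in total variation, of the mixture of the normal laws $N(\mu_n,Q_n^2)$. The law of $L$ is the mixture of the laws $N(\mu_n',1)$, where $\mu_n'=Y_n(T_n)-Y_n(1)$. The distance between these two normal laws is at most $|\mu_n-\mu_n'|+C|Q_n-1|$. On $G_n$, Lemma \ref{lem:approx} gives
\[
|Q_n-1|\le\ell^qn^{-1/2},\qquad|\mu_n-(L_n-Y_n(1))|\le\ell^qn^{-1/2}.
\]
Taking expectations, and using \eqref{eq:L1} and the bound on $\PP(G_n^c)$, proves \eqref{eq:rateL}.
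\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tails}]
Again we allow an arbitrary closed set $\V\ni0$. Let $(T^*,V^*)$ be a minimizer of $\Psi$ on $((0,1)\times\{0\})\cup(\{1\}\times\V)$, and let $L^*=Y(T^*)+V^*$. We prove the bounds for $T^*$ and $L^*$, with constants that do not depend on $\V$. The theorem is the case $\V=\{0\}$. It suffices to treat small $\eps$ and large $x$.

\emph{Upper bounds.} By Lemma \ref{lem:basic},
\[
\PP\{T^*\le\eps\}\le\PP\{M(1)>\eps^{-1/4}\}+\PP\Big\{\inf_{(0,\eps]}M\le\eps^{-1/4}\Big\}\le C\e^{-c\eps^{-1/2}}.
\]
The process $u\mapsto Y(1/u)$ is a Brownian motion, and $|V^*|\le\Psi(T^*,V^*)\le M(1)$. Hence
\[
\PP\{|L^*|>x\}\le C\e^{-c\eps^{-1/2}}+2\e^{-\eps x^2/8}+C\e^{-cx^2}.
\]
Take $\eps=x^{-4/3}$.

\emph{Lower bounds.} For large $r$ we work on the time interval $(0,r^4]$, and we rescale at the end. Choose $K_0$ such that, with probability at least $1/2$, $|B(u)-B(1)|\le K_0u^{3/4}$ for all $u\ge1$. Let $\mathcal A$ be the symmetric set of continuous paths $b$ on $[0,r^4]$ with
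\[
\|b\|_{[0,1]}\le\frac1{3r},\qquad|b(u)-b(1)|\le K_0u^{3/4}\ \ (u\ge1),\qquad\inf_{t\le\delta}M(t;b)>\frac1r.
\]
We use the classical small ball estimate $\PP\{\|B\|_{[0,1]}\le y\}\ge c\,\e^{-\pi^2/(8y^2)}$, the independence of increments and Lemma \ref{lem:basic}. For a sufficiently small fixed $\delta\in(0,1)$ and all large $r$, they give
\[
\PP\{B\in\mathcal A\}\ge c\,\e^{-9\pi^2r^2/8}-C\e^{-cr^2/\delta}\ge\e^{-Cr^2}.
\]
Let $\gamma>0$ be the distance, in the supremum norm on $[1/2,1]$, of $s^{3/4}$ from the span of $s$ and $s\log s$. Fix $K\ge4$ with $3K\gamma\ge3(K_0+1)+2$, and put
\[
f(u)=Kr(u\wedge1)+K(u^{3/4}-1)^+.
\]
Then $\int_0^{r^4}f'(u)^2du\le3K^2r^2$. By the Cameron--Martin formula and the symmetry of $\mathcal A$,
\[
\PP\{B-f\in\mathcal A\}=\e^{-\frac12\int f'^2}\,\EE\Big[1_{\mathcal A}(B)\cosh\int f'\,dB\Big]\ge\e^{-Cr^2}.
\]

Suppose that $B-f\in\mathcal A$. Since $f$ is linear on $[0,1]$, we have $M(1)\le1/r<\inf_{(0,\delta]}M$. Now let $2\le t\le r^4$ and $v\in\R$. By \eqref{eq:RJ}, for $s\in[1/2,1]$ the function $Z(s,t;f)+vg(s)$ equals $3Kt^{-1/4}s^{3/4}$ plus a linear combination of $s$ and $s\log s$. Together with \eqref{eq:Lip}, this gives
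\[
\Psi(t,v)\ge3K\gamma t^{-1/4}-M(t;B-f)\ge2t^{-1/4}\ge2/r.
\]
So every minimizer for the horizon $r^4$ has $t\in(\delta,2)$ and $v=0$. For such $t$, $Y(t)\ge Kr/2-C>r$. By Brownian scaling,
\[
\PP\{T^*\le2r^{-4},\ L^*>r^3\}\ge\e^{-Cr^2}.
\]
The same argument with $-f$ handles $L^*<-r^3$. The lower bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:break}]
Brownian scaling turns the limit problem into the one with $t_0=1$ and with $\V$ replaced by $t_0^{1/2}\V$. Conditionally on $\V$, the general versions of Theorems \ref{th:stable} and \ref{th:tails} proved above show that a minimizer exists, that $T^*$ is unique, and that (ii) holds.

\emph{Step 1: uniqueness of $V^*$.}
The function $\Psi(t_0,\cdot)$ is convex. If it were constant in a neighborhood of some $v$, every maximizer $s$ of $|Z(\cdot,t_0)+vg|$ would satisfy $g(s)=0$. Lemma \ref{lem:basic}(ii) excludes this. So $\Psi(t_0,\cdot)$ has a unique minimizer on each closed half-line, which settles (G). It also takes each value at most twice. Put $\Gamma_0=0$. For $0\le i<j$, the law of $\Gamma_j$ given $W$ and $\Gamma_i$ is continuous. Hence under (C) the values of $\Psi(t_0,\cdot)$ at distinct points of $\V$ are almost surely distinct. Under (A) there is nothing to prove.

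\emph{Step 2: localization.}
Write $X_{n-j+1:n}=F^\leftarrow(1-U_j)$ with uniform order statistics $U_1<\dots<U_n$. A superscript $\circ$ refers to the Pareto sample $(U_j/c_0)^{-1/\alpha}$, which we couple with $W_n$ as before. Put
\[
K_n=\#\{j:U_j<t_0\},\qquad v_j=\alpha n^{1/2}\log(1+H(U_j)),\qquad\omega_k=\max_{j\le k}|v_j-v_k|.
\]
Then $K_n/n\to t_0$ in probability, $v_j=0$ for $j\le K_n$, and
\begin{equation}\label{eq:logratio}
\alpha\log\frac{X_{n-j+1:n}}{X_{n-k+1:n}}=\log\frac{U_k}{U_j}+n^{-1/2}(v_j-v_k).
\end{equation}
From now on we discard events whose probability tends to zero. For $k\le K_n$ we have $D_k=D_k^\circ$. Comparison with $k=\ceil{nt_0/2}$ shows that $n^{1/2}D_{k_n^*}=O_P(1)$. By \eqref{eq:smallk} and Lemma \ref{lem:basic}(i), it follows that $n/k_n^*=O_P(1)$.

Suppose that $k=k_n^*>K_n$, and let $j_1=\ceil{nt_0/4}$. By \eqref{eq:KS} and $\max_j|U_j-j/n|=O_P(n^{-1/2})$, uniformly for $j_1\le j\le k$,
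\[
\frac{\hat\alpha_{n,k}}\alpha\Big(\log\frac{U_k}{U_j}+n^{-1/2}(v_j-v_k)\Big)=-\log p_{j,k}=\log\frac{U_k}{U_j}+O_P(n^{-1/2}).
\]
Subtract the equations for $j=j_1$ and $j=2j_1$, at both of which $v_j=0$. This gives $\hat\alpha_{n,k}/\alpha=1+O_P(n^{-1/2})$. Substituting back, we find
\begin{equation}\label{eq:tight}
\omega_{k_n^*}=O_P(1).
\end{equation}
This bound is trivial when $k_n^*\le K_n$.

Since $v_1=0$, we have $\max_{j\le k}|v_j|\le2\omega_k$. In all three cases, every right neighborhood of $t_0$ contains an interval on which $|H|$ is bounded away from zero. Consequently, for each fixed $A$,
\begin{equation}\label{eq:local}
\max\{k:\omega_k\le A\}=K_n+o_P(n).
\end{equation}
In particular, $k_n^*/n\le t_0+o_P(1)$.

\emph{Step 3: expansion of the distances.}
Fix $A$. The following statements hold uniformly over all $k>K_n$ with $\omega_k\le A$. By \eqref{eq:local}, $(k-1)^{-1}\sum_{j<k}v_j=o_P(1)$. Averaging \eqref{eq:logratio} therefore gives
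\[
\hat\alpha_{n,k}/\hat\alpha^\circ_{n,k}=1+n^{-1/2}(v_k+o_P(1)).
\]
Moreover, by \eqref{eq:logratio},
\[
p_{j,k}=(p^\circ_{j,k})^{\hat\alpha_{n,k}/\hat\alpha^\circ_{n,k}}\exp\big(n^{-1/2}(v_k-v_j)\hat\alpha_{n,k}/\alpha\big).
\]
As $\eps\to0$, $p^{1+\eps}=p+\eps p\log p+O(\eps^2)$ uniformly for $p\in[0,1]$. With Lemma \ref{lem:approx} we obtain, uniformly in $j\le k$,
\[
n^{1/2}(p_{j,k}-j/k)=Z_n(j/k,k/n)+v_kg(j/k)-v_jj/k+o_P(1).
\]
By \eqref{eq:local}, $K_n/k\to1$. So the maximum modulus over $j\le K_n$ is $\Psi_n(k/n,v_k)+o_P(1)$. For $K_n\le j\le k$, the right-hand side is $v_k-v_j+o_P(1)$. Hence
\begin{equation}\label{eq:expansion}
\begin{aligned}
n^{1/2}D_k&=\max\{\Psi_n(k/n,v_k),\omega_k\}+o_P(1),\\
n^{1/2}(\hat\alpha_{n,k}/\alpha-1)&=Y_n(k/n)+v_k+o_P(1).
\end{aligned}
\end{equation}
By Lemma \ref{lem:approx}, both relations also hold uniformly for $n\tau_n\le k\le K_n$, where $v_k=\omega_k=0$.

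\emph{Step 4: the available shifts.}
Let $\Gamma_{n,i}=n(U_{K_n+i}-t_0)$, with $U_j=1$ for $j>n$. Given the uniform variables below $t_0$, the other $n-K_n$ are iid uniform on $(t_0,1)$. So the conditional law of $(\Gamma_{n,i})_{i\ge1}$ converges in probability to the law of $(\Gamma_i)_{i\ge1}$. On $[0,t_0]$, the process $B_n(t)=tY_n(t)$ is uniformly within $o_P(1)$ of $n^{-1/2}S(nt\wedge K_n)$, which is a function of the variables below $t_0$. Therefore
\[
\big(B_n|_{[0,t_0]},(\Gamma_{n,i})_i\big)\to\big(B|_{[0,t_0]},(\Gamma_i)_i\big)
\]
weakly, with independent components in the limit.

Under (G), $v_{k_n^*}\in\V$ with probability tending to one. Given $v\in\V\setminus\{0\}$, let $k$ be the first index with $|v_k|\ge|v|$. As in \eqref{eq:local}, $k/n\to t_0$. The largest uniform spacing is $O_P(\log n/n)$, so the H\"older condition gives $v_k-v_{k-1}=o_P(1)$. Thus $v_k\to v$ in probability. Since all $v_j$, $j\le k$, lie between $0$ and $v_k$, we have $\omega_k=|v_k|$.

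Under (C), $v_{K_n+i}=-\alpha\theta\Gamma_{n,i}^{1/2}(1+o_P(1))$ uniformly over any range $1\le i\le o(n)$. So \eqref{eq:tight} and \eqref{eq:local} imply $(k_n^*-K_n)^+=O_P(1)$. For each fixed $i$, we also have $\omega_{K_n+i}=|v_{K_n+i}|+o_P(1)$.

Under (A), $|v_{K_n+i}|/\Gamma_{n,1}^{1/2}\to\infty$ in probability, uniformly over any such range. So $\PP\{k_n^*\le K_n\}\to1$.

\emph{Step 5: proof of {\rm(i)}.}
Put $t_n=(k_n^*/n)\wedge t_0$. The sequence $(B_n|_{[0,t_0]},(\Gamma_{n,i})_i,t_n,v_{k_n^*})$ is tight. Let $(B,(\Gamma_i)_i,\bar t,\bar v)$ be a weak limit point. By Step 2, $\bar t>0$ and $\bar v(t_0-\bar t)=0$. By Step 4, $\bar v\in\V$. So $(\bar t,\bar v)\in\mathcal K$.

Compare $k_n^*$ with $k=\ceil{nt}$ for rational $t\in(0,t_0)$. Compare it also with the indices found in Step 4, for rational $v$ under (G) and for fixed $i$ under (C). Each of these indices satisfies $\omega_k=|v_k|+o_P(1)\le\Psi_n(k/n,v_k)+o_P(1)$. So \eqref{eq:expansion} gives
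\[
\Psi_n(t_n,v_{k_n^*})\le\Psi_n\big((k/n)\wedge t_0,v_k\big)+o_P(1).
\]
By \eqref{eq:ZB} and \eqref{eq:Lip}, $\Psi(t,v)$ and $Y(t)$ are jointly continuous in $(B,t,v)\in C[0,t_0]\times(0,t_0]\times\R$. Passing to the limit, we see that almost surely $\Psi(\bar t,\bar v)\le\Psi$ on a countable dense subset of $\mathcal K$, and hence on all of $\mathcal K$. Thus $(\bar t,\bar v)=(T^*,V^*)$. The second relation in \eqref{eq:expansion} now proves (i).

\emph{Step 6: proof of {\rm(iii)}.}
By scaling and by the symmetry $W\mapsto-W$, we may take $t_0=1$ and $\V\subset(-\infty,0]$. This already shows that the probability $\pi_*$ under (G) is universal. Part (ii) gives $\pi_*<1$.

We first show that $T<1$ almost surely. By \eqref{eq:RJ}, as $t\uparrow1$,
\[
R_t(u)=R_1(u)+(Y(t)-Y(1))g(u)+O(1-t)
\]
uniformly for $u\le t$. Hence $M(t)\le\Psi(1,Y(t)-Y(1))+O(1-t)$. Let $s^*$ be the unique maximizer of $|Z(\cdot,1)|$. Then $\Psi(1,\cdot)$ is differentiable at $0$, with derivative $g(s^*)\operatorname{sign}Z(s^*,1)$, which is nonzero by Lemma \ref{lem:basic}(ii). By the law of the iterated logarithm, there are $t$ arbitrarily close to $1$ for which $Y(t)-Y(1)$ has the opposite sign and modulus at least $(1-t)^{1/2}$. Eventually such $t$ satisfy $M(t)<M(1)$. This settles (A).

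Now consider the set $\mathcal I=\{v<0:\Psi(1,v)<M(T)\}$, which is either empty or a bounded open interval. Since $T<1$ and the minimizer is unique, almost surely $T^*=1$ if and only if $\V\cap\mathcal I\ne\emptyset$. Thus $\pi_*=\PP\{\mathcal I\ne\emptyset\}$. Under (C), given a path with $\mathcal I\ne\emptyset$, the set $\V$ meets $\mathcal I$ with probability strictly between $0$ and $1$. It remains to prove that $\pi_*>0$.

For $f(u)=u^{3/4}$, \eqref{eq:RJ} gives $Z(s,t;f)=t^{-1/4}\psi(s)$, where $\psi(s)=3(s^{3/4}-s)+s\log s$. The function $\psi'(\e^{-x})=\frac94\e^{x/4}-2-x$ is convex in $x$. It is positive at $x=0$ and for large $x$, and negative at $x=1$. As $\psi(0)=\psi(1)=0$, the only critical points of $\psi$ are a positive maximum in $(0,1/\e)$ and a negative minimum in $(1/\e,1)$. At both points $g$ and $\psi$ have opposite signs. So for some $w>0$,
\[
\gamma_1:=\|\psi+wg\|_{[0,1]}<\gamma_0:=\|\psi\|_{[0,1]}.
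\]
Choose $t_1$ such that $\gamma_0t^{-1/4}-6/t$ is decreasing on $[t_1,\infty)$. Wiener measure has full support, and $\inf_{(0,t_1]}M>0$ almost surely. So for some $\eps>0$ the event
\[
\Big\{\|B-f\|_{[0,t_1]}<1,\ \inf_{(0,t_1]}M>\eps\Big\}
\]
has positive probability. It depends only on $B|_{[0,t_1]}$. By independence of increments, its intersection with $\{\|B-f\|_{[0,m]}<2\}$ has positive probability for every $m>t_1$. On this intersection, if $m$ is large, \eqref{eq:Lip} gives
\[
\Psi(m,wm^{-1/4})\le\gamma_1m^{-1/4}+6/m<\min\{\eps,\ \gamma_0m^{-1/4}-6/m\}\le\inf_{(0,m]}M.
\]
Rescaling $m$ to $1$ and changing the sign of $W$ shows that $\PP\{\mathcal I\ne\emptyset\}>0$.
\end{proof}

\end{document}
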